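\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\dif}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\def\va{{\bm a}}\def\vc{{\bm c}}\def\ve{{\bm e}}\def\vf{{\bm f}}
\def\vg{{\bm g}}\def\vh{{\bm h}}\def\vm{{\bm m}}\def\vn{{\bm n}}
\def\vo{{\bm o}}\def\vs{{\bm s}}\def\vu{{\bm u}}\def\vv{{\bm v}}
\def\vx{{\bm x}}\def\vy{{\bm y}}\def\vz{{\bm z}}
\def\vW{{\bm W}}\def\vX{{\bm X}}\def\vZ{{\bm Z}}
\def\mV{{\bm V}}\def\mI{{\bm I}}\def\vzero{{\bm 0}}
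\def\vphi{{\bm\phi}}\def\vpsi{{\bm\psi}}\def\vxi{{\bm\xi}}\def\vzeta{{\bm\zeta}}

\title{How Stable Is Memorization in Flow Matching Models?\\ Sharp Error Bounds up to the Terminal Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Flow Matching model trained to optimality on finitely many points sends almost every noise sample to one of them. Gao and Li bounded the effect of velocity error and noise on this process, but only up to a time $1-\varepsilon$, with constants exponential in a power of $1/\varepsilon$. We remove the truncation and determine the exact rates. For every finite data set, a mean squared velocity error $\cE$ along the generated paths and noise of level $\sigma$ cause a mean squared deviation $O(\cE^{1/3}+\sigma)$ of the whole path. Outside an event of probability $O(\cE^{1/3}+\sigma)$, the perturbed path ends at \emph{exactly the same training point}. Both exponents are optimal for every data set with at least two points. The cube-root rate also holds in terms of the training loss, with polynomial early stopping, when a Lipschitz bound on the learned field is replaced by a bound on volume compression. With an arbitrarily small loss in the exponents, the bounds in $\cE$ and $\sigma$ have explicit constants. The main step is to show that the optimal flow amplifies perturbations by a seed-dependent factor that lies in weak $L^1$.
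\end{abstract}

\section{Introduction}

Flow Matching models \cite{lipman,liu} generate a sample by solving an ordinary differential equation (ODE) from a Gaussian noise sample, which we call the \emph{seed}. They are trained on finitely many points, and the minimizer of the training objective is known in closed form. Its flow memorizes: almost every seed is carried to a training point. Whatever else a trained model produces is due to its deviation from this minimizer. It is therefore natural to ask how much a given deviation can change the output.

Gao and Li \cite{gaoli} answer this question on a truncated time interval. Let $\cE$ be the mean squared velocity error along the generated paths, and let $\sigma$ be the level of an additive Brownian noise. Their generalization theorem \cite[Theorem 5.5]{gaoli} bounds the mean squared distance between the perturbed and the optimal sample, at time $1-\varepsilon$ and from the same seed, by
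\begin{equation}\label{eq:old}
C_1\,\cE+C_2\,\sigma^2+C_3\,\sigma^4 .
\end{equation}
The constants are exponential in the Lipschitz constant of the optimal field on $[0,1-\varepsilon]$, which is of order $\varepsilon^{-3}$. The bound thus gives no information about the generated sample at $t=1$.

The obstacle is that the terminal map is discontinuous. It is constant on each of $N$ cells, and a seed close to a cell boundary can be sent to another training point by a very small perturbation. These boundaries are defined only through the flow, and they are curved in general \cite{pierret}. A bound at $t=1$ has to control the probability of landing near them. We obtain this control by replacing the uniform Gr\"onwall factor with a factor $K(\vx)$ that depends on the seed, and by determining its tail.

The paper makes three contributions.
\begin{itemize}
\item \textbf{Pathwise stability of the optimal flow up to $t=1$.} A perturbation of size $\delta$ moves the path from $\vx$ by at most $K(\vx)\delta$, and leaves its endpoint unchanged if $K(\vx)\delta\le1$. The probability that $K>T$ is of exact order $1/T$ (Theorem~\ref{thm:pathwise}). No general position assumption is needed. We also give an explicit tail bound (Theorem~\ref{thm:explicit}).
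\item \textbf{A generalization theorem without truncation.} We replace \eqref{eq:old} by $C(\cE^{1/3}+\sigma)$, where $C$ is independent of $\varepsilon$ and $\varepsilon=0$ is allowed (Theorem~\ref{thm:main}). A corresponding bound by the training loss involves no Lipschitz constant of the learned field (Theorem~\ref{thm:loss}).
\item \textbf{Matching lower bounds for every data set.} The rates $\cE^{1/3}$ and $\sigma$ are attained (Theorem~\ref{thm:lower}). As a consequence, every bound of the form \eqref{eq:old} must have constants of size at least $\exp(c/\varepsilon^2)$.
\end{itemize}

\section{Related Works}

We review work on the optimal flow and on error propagation, and name the tools that we borrow. Appendix~\ref{app:literature} compares our results with the two closest papers.

\paragraph{Memorization under the optimal velocity field.} Convergence of the optimal flow to the training set is studied in \cite{gaoli,wan,baptista}. Liu and Zuazua \cite{liuzuazua} and Biccari et al.\ \cite{biccari} show that every trajectory converges to a critical point of the squared distance to the data. Pierret et al.\ \cite{pierret} prove that the cells are open and simply connected, and ask to what extent they survive training. A trajectory that is near a training point at a late time is captured by that point \cite{wan,baptista,pierret}. Such capture persists for asymptotically accurate denoisers \cite{wan} and, for stochastic samplers, under certain unbounded score errors \cite{liao}. These results on inexact models concern the last stage of generation. Our question is whether the perturbed path selects the same training point in the first place.

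\paragraph{Propagation of velocity errors.} Benton et al.\ \cite{benton} bound the Wasserstein error in terms of the training loss and the exponential of an integrated Lipschitz constant. Favorable bounds are available for regular targets, for example under weak log-concavity \cite{stephanovitch}, under a bound on the posterior covariance \cite{vardanyan}, or when the flow map is Lipschitz \cite{chewi}. A target with finitely many atoms, at least two, satisfies none of these conditions. We know of no earlier sharp rate for such targets that covers the whole generation process.

\paragraph{Tools.} The use of a monotone field to obtain an expanding flow goes back, for heat flow maps, to Kim and Milman \cite{kimmilman}. Stability estimates that hold outside a small set of initial points are central in Crippa and De Lellis \cite{crippa}. Like \cite{benton,gaoli}, we compare trajectories through the Alekseev--Gr\"obner formula. The smoothed squared distance in Lemma~\ref{lem:basic} is a standard object in this area; see \cite{liuzuazua,cai}. Theorem~\ref{thm:explicit} uses Maurey's sampling argument \cite{pisier}. The passage from a linear tail bound to the exponent $1/3$ is analogous to the use of margin conditions in classification \cite{audibert}.

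\paragraph{Notations.} We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_\infty$ for the supremum norm of a path, and $\gamma$ for the standard Gaussian measure on $\R^d$. The training points $\vy^1,\dots,\vy^N\in\R^d$ are distinct and $N\ge2$. We set
\[
R=\max_{i,j}|\vy^i-\vy^j|,\qquad \Delta=\min_{i\ne j}|\vy^i-\vy^j|,\qquad Q=10\max\{N,R,1/\Delta\}\ge20 .
\]
Unless they are called absolute, the positive constants $c,C$ depend only on $d$ and the training points. They may change from line to line.

\section{Preliminaries}

\subsection{Flow Matching with a Discrete Target}

For the linear probability path $p_t=\frac1N\sum_i\mathcal N(t\vy^i,(1-t)^2\mI_d)$, the optimal velocity field is \cite[Theorem 4.2]{gaoli}
\[
\vv^*_t(\vx)=\sum_{i=1}^N\frac{\vy^i-\vx}{1-t}\cdot
\frac{\exp\big(-|\vx-t\vy^i|^2/(2(1-t)^2)\big)}{\sum_j\exp\big(-|\vx-t\vy^j|^2/(2(1-t)^2)\big)} .
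\]
It is smooth, and it is globally Lipschitz in $\vx$, uniformly on compact subintervals of $[0,1)$. Its flow $\vphi_t^*$ pushes $\gamma$ forward to $p_t$ \cite{lipman}. The \emph{cells} and the \emph{exceptional set} are
\[
\Omega_i=\Big\{\vx\colon\lim_{t\to1}\vphi_t^*(\vx)=\vy^i\Big\},\qquad \Omega=\bigcup_i\Omega_i,\qquad \Sigma=\R^d\setminus\Omega .
\]
We put $\vphi_1^*=\vy^i$ on $\Omega_i$. Each cell is open and has Gaussian measure $1/N$; these known facts are reproved in Lemma~\ref{lem:trap}.

\subsection{Reduction to the Sample Data Subspace}\label{sec:subspace}

Let $\mV\in\R^{d\times D}$ have orthonormal columns that span the training points, so that $D\le N$. The bound \eqref{eq:old} is stated in \cite{gaoli} for the equations
\[
\dif\vphi_t=\mV\vs^*_t(\vphi_t)\,\dif t,\qquad \dif\hat\vphi_t=\mV\hat\vs_t(\hat\vphi_t)\,\dif t+\sigma\,\dif\vW_t ,
\]
where $\vs_t^*(\vx)$ is the optimal field of the points $\mV^\top\vy^i\in\R^D$, evaluated at $\mV^\top\vx$. The off-subspace part of $\hat\vphi_t-\vphi_t$ is a Brownian motion, and it contributes at most $4(d-D)\sigma^2$ to $\E\sup_t|\hat\vphi_t-\vphi_t|^2$. The subspace part is covered by the theorems below, applied to the points $\mV^\top\vy^i$ with $D$ in place of $d$. The resulting constants do not involve the ambient dimension.

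\section{The Optimal Velocity Field}

This section describes how the optimal flow responds to an arbitrary perturbation. All proofs are in Appendix~\ref{app:proofs}.

\subsection{Stability of Generation Paths}

For a continuous path $\vzeta\colon[0,1]\to\R^d$ with $\vzeta_0=\vzero$, let $\vX$ be the unique continuous solution of
\begin{equation}\label{eq:perturbed}
\vX_t=\vx+\int_0^t\vv^*_\tau(\vX_\tau)\,\dif\tau+\vzeta_t,\qquad t\in[0,1).
\end{equation}
The path $\vzeta$ collects the accumulated velocity error and the noise.

\begin{theorem}[Pathwise stability up to the terminal time]\label{thm:pathwise}
There is a Borel function $K\colon\Omega\to[1,\infty)$ with the following properties.
\begin{enumerate}
\item[(i)] For every $\vx\in\Omega$ and every $\vzeta$, the solution of \eqref{eq:perturbed} satisfies
\begin{equation}\label{eq:pathwise}
\sup_{t<1}|\vX_t-\vphi^*_t(\vx)|\le K(\vx)\|\vzeta\|_\infty .
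\end{equation}
If $K(\vx)\|\vzeta\|_\infty\le1$, then $\lim_{t\to1}\vX_t=\vphi_1^*(\vx)$.
\item[(ii)] $\gamma(K>T)\le C/T$ for all $T>0$.
\end{enumerate}
Conversely, every Borel function $K$ for which \eqref{eq:pathwise} holds satisfies $\gamma(K>T)\ge c/T$ for all large $T$.
\end{theorem}

The proof rests on three observations.
\begin{itemize}
\item After division by $1-t$, the optimal flow expands all distances. The norm of its Jacobian is then at most its determinant, and the determinant is an explicit ratio of densities. On $\Omega_i$ it increases to $N\exp((|\vu|^2-|\vx|^2)/2)$, where $\vu=\lim_{t\to1}(\vphi_t^*(\vx)-t\vy^i)/(1-t)$ is again standard Gaussian.
\item Estimating the tail of $|\vu|$ alone would lose a power of $\log T$ in (ii). We therefore keep track of the part of the determinant that does not come from the direction of strongest expansion.
\item If that part is small, then only two training points compete after a short initial period. This confines $\vu$ to a narrow tube around one of $N-1$ lines, and on such a tube the Gaussian tail is one-dimensional.
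\end{itemize}

The constant in (ii) depends on fine features of the data, such as how close three points come to being collinear. The next result avoids this dependence.

\begin{theorem}[Explicit tail bound]\label{thm:explicit}
There is an absolute constant $C_0$ such that the function $K$ constructed for Theorem~\ref{thm:pathwise} satisfies, for all $\eta\in(0,1]$ and $T>0$,
\[
\gamma(K>T)\le\Big(\frac{\Gamma_\eta}{T}\Big)^{1/(1+\eta)},\qquad
\Gamma_\eta=Q^{19}\,d^{5/2}\,N^{C_0\eta^{-1}\log(2R/\Delta)} .
\]
\end{theorem}

In the sample data subspace we have $d\le N$. For fixed $\eta$, $R$ and $\Delta$, the constant $\Gamma_\eta$ is then polynomial in $N$. We have not optimized the powers of $Q$ and $d$.

\subsection{Geometry of the Cell Boundaries}

The set $\Sigma$ is closed and null, so it is the union of the cell boundaries. Write $\Sigma^r=\{\vx\colon\dist(\vx,\Sigma)\le r\}$.

\begin{corollary}[Gaussian size of the cell boundaries]\label{cor:boundary}
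For all sufficiently small $r>0$, we have $c\,r\le\gamma(\Sigma^r)\le C\,r$.
\end{corollary}

Thus the seeds that are not memorized form a set of positive and finite Gaussian Minkowski content, in the upper and the lower sense. For flat interfaces this would be immediate. Here the boundaries are produced by a flow with unbounded stretching, and the corollary limits how much that flow can fold them.

\section{The Suboptimal Velocity Field}

We now apply the pathwise estimate to learned and noisy dynamics. Throughout, $\vx\sim\gamma$.

\subsection{Generalization up to the Terminal Time}

Let $\vW$ be a standard Wiener process in $\R^d$, independent of $\vx$. For $\varepsilon\in[0,1)$, consider
\begin{equation}\label{eq:sde}
\dif\vX_t=\big(\vv_t^*(\vX_t)+\ve_t\big)\dif t+\sigma\,\dif\vW_t,\qquad \vX_0=\vx,\qquad
\cE_\varepsilon=\E\int_0^{1-\varepsilon}|\ve_t|^2\,\dif t .
\end{equation}
Here $\ve_t$ is any measurable process. For a learned field $\hat\vv$, it is $\ve_t=\hat\vv_t(\vX_t)-\vv_t^*(\vX_t)$.

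\begin{theorem}[Generalization up to the terminal time]\label{thm:main}
Let $\varepsilon\in[0,1)$, $\cE_\varepsilon\le1$ and $0\le\sigma\le1$. Then, with $C$ independent of $\varepsilon$,
\begin{equation}\label{eq:main1}
\E\Big[\sup_{t<1-\varepsilon}|\vX_t-\vphi_t^*(\vx)|^2\Big]\le C\big(\cE_\varepsilon^{1/3}+\sigma\big).
\end{equation}
For $\varepsilon=0$ we also have
\begin{equation}\label{eq:main2}
1-\P\Big(\lim_{t\to1}\vX_t=\vphi_1^*(\vx)\Big)\le C\big(\cE_0^{1/3}+\sigma\big).
\end{equation}
Moreover, for $\eta\in(0,1]$, put
\[
P_\eta=(\Gamma_\eta^2\,\cE_\varepsilon)^{1/(3+2\eta)}+(\Gamma_\eta\,\sigma\sqrt d)^{1/(1+\eta)} .
\]
Up to absolute constant factors, the left-hand sides of \eqref{eq:main1} and \eqref{eq:main2} are at most $(1+R)^2P_\eta+\cE_\varepsilon+d\sigma^2$ and $P_\eta$, respectively.
\end{theorem}

Some remarks help to interpret the theorem.
\begin{itemize}
\item The quantity $\cE_\varepsilon$ is the error that appears in \eqref{eq:old}, averaged over the seed. No regularity of the learned field is assumed.
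\item By \eqref{eq:main2}, a deterministic model that sends a fraction $p$ of its seeds outside the training set must have $\cE_0\ge cp^3$.
\item A field that remains bounded as $t\to1$ may have $\cE_0=\infty$. For such a field one uses \eqref{eq:main1} with $\varepsilon>0$, at no cost in the constant.
\end{itemize}

\subsection{Bounds in Terms of the Training Loss}

The excess training loss of a field $\hat\vv$ on $[0,1-\varepsilon]$ is
\[
\cL_\varepsilon=\int_0^{1-\varepsilon}\E_{\vz\sim p_t}\big[|\hat\vv_t(\vz)-\vv_t^*(\vz)|^2\big]\,\dif t .
\]
It does not control the learned flow without a further hypothesis, because that flow may gather its mass in a region of small $p_t$-measure; see, for example, \cite{beltran}. The usual hypothesis is a Lipschitz bound, which then enters exponentially \cite{benton,gaoli}. We restrict only the compression of volume.

\begin{theorem}[Generalization in terms of the training loss]\label{thm:loss}
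Let $\varepsilon\in(0,1)$. Let $\hat\vv$ be locally Lipschitz on $[0,1-\varepsilon]\times\R^d$, and suppose that its flow $\hat\vphi_t$ exists on $[0,1-\varepsilon]$ for every seed. Assume that, for some $\kappa\ge0$,
\begin{equation}\label{eq:compression}
\det\nabla\hat\vphi_t(\vx)\ge e^{-\kappa}(1-t)^d\qquad\text{for all $t\le1-\varepsilon$ and almost all $\vx$}.
\end{equation}
Put $\ell=e^\kappa\cL_\varepsilon$. Then
\[
\E\Big[\min\Big\{1,\sup_{t\le1-\varepsilon}|\hat\vphi_t(\vx)-\vphi_t^*(\vx)|^2\Big\}\Big]\le C\big(\ell^{1/3}+(\ell/\varepsilon)^{4/9}\big).
\]
In particular, the bound is at most $2C\ell^{1/3}$ when $\varepsilon\ge\ell^{1/4}$.
\end{theorem}

\begin{itemize}
\item By Liouville's formula, a $C^1$ field satisfies \eqref{eq:compression} with $\kappa=0$ if its denoiser $\vx+(1-t)\hat\vv_t(\vx)$ has nonnegative divergence. This includes all monotone denoisers, and hence the optimal field of every compactly supported target. Arbitrarily strong expansion is allowed.
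\item The minimum with $1$ is present because nothing is assumed about the size of $\hat\vv$ where $p_t$ is negligible.
\item Suppose that $\varepsilon\ge\ell^{1/4}$. By the theorem and \eqref{eq:late} below, the training point nearest to $\hat\vphi_{1-\varepsilon}(\vx)$ is $\vphi_1^*(\vx)$, except with probability $C\ell^{1/3}+Ce^{-c/\varepsilon^2}$. In this sense an accurate model inherits the cells of \cite{pierret}.
\end{itemize}

\subsection{Optimality of the Rates}

\begin{theorem}[Matching lower bounds]\label{thm:lower}
For every data set with $N\ge2$, the following hold for all sufficiently small $\ell>0$ and $\sigma>0$.
\begin{enumerate}
\item[(i)] There is a smooth field $\hat\vv$ on $[0,1)\times\R^d$ whose noiseless flow satisfies $\cE_0\le\ell$, $\cL_0\le\ell$, condition \eqref{eq:compression} with $\kappa=\log2$, and
\[
\P\big(|\hat\vphi_{1-\varepsilon}(\vx)-\vphi^*_{1-\varepsilon}(\vx)|\ge\Delta/4\big)\ge c\,\ell^{1/3}
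\qquad\text{for all }0<\varepsilon\le c/\sqrt{\log(1/\ell)} .
\]
\item[(ii)] The solution of \eqref{eq:sde} with $\ve_t=\vzero$ satisfies
\[
\P\big(|\vX_{1-\varepsilon}-\vphi^*_{1-\varepsilon}(\vx)|\ge\Delta/4\big)\ge c\,\sigma
\qquad\text{for all }0<\varepsilon\le c/\sqrt{\log(1/\sigma)} .
\]
\end{enumerate}
\end{theorem}

Hence \eqref{eq:main1} and the rate $\ell^{1/3}$ in Theorem~\ref{thm:loss} are optimal up to constants. Letting $\varepsilon\to0$ and using Fatou's lemma shows the same for \eqref{eq:main2}. Taking $\ell=\sigma=\exp(-c^2/\varepsilon^2)$ shows that any valid constants in \eqref{eq:old} satisfy $\min\{C_1,C_2+C_3\}\ge\exp(c'/\varepsilon^2)$ for some $c'>0$ and all small $\varepsilon$. A change of exponents is therefore unavoidable in a bound that is uniform in $\varepsilon$.

\section{Conclusion}

We determined the order of the largest effect that velocity error and noise can have on a Flow Matching model with a finite training set. The probability that a seed fails to reach its training point is of order $\cE^{1/3}+\sigma$ in the worst case, and so is the mean squared deviation of the path. Both rates come from one property of the optimal flow: its amplification factor has a tail of order $1/T$. We have not determined the best dependence of the constants on the data. In particular, we do not know whether the factor $\log(2R/\Delta)$ in the exponent of Theorem~\ref{thm:explicit} is necessary.

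\clearpage
\paragraph{Roadmap.}
\begin{itemize}
\item Appendix~\ref{app:literature} compares our results with the two closest papers.
\item Appendix~\ref{app:proofs} gives the proofs. Appendices~\ref{app:rescale}--\ref{app:explicit} construct $K$ and bound its tail. Appendix~\ref{app:boundary} treats the cell boundaries, and Appendices~\ref{app:main}--\ref{app:lower} treat the suboptimal field.
\end{itemize}

\appendix
\section{Additional Literature Review}\label{app:literature}

\paragraph{Comparison with \cite{gaoli}.} We use the model of perturbation of Gao and Li. (i) Their estimate holds at time $1-\varepsilon$, and its constants diverge as $\varepsilon\to0$. Ours covers the whole path and is uniform in $\varepsilon\ge0$. (ii) They bound a distance, while we also bound the probability that the two endpoints differ at all. (iii) Their bound by the training loss depends on the Lipschitz constant of the learned field, and ours depends on its volume compression. (iv) Their bound \eqref{eq:old} holds for each seed with the same constants, and for fixed $\varepsilon$ it is the smaller one once the errors are small enough. By Theorem~\ref{thm:lower}, it can improve on ours by more than a constant factor only for errors below $\exp(-c/\varepsilon^2)$.

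\paragraph{Comparison with \cite{biccari}.} Biccari et al.\ restart the optimal flow at a late time and compare it with the contraction toward the nearest training point. They obtain a sharp Wasserstein rate from the mass that lies near the Voronoi interfaces. The same mechanism, a small mass that moves a long distance, is behind our rates. (i) Their interfaces are flat, whereas ours are the cell boundaries of the full flow, and estimating the mass near them is our main task. (ii) Their estimate for learned fields is exponential in a one-sided Lipschitz constant. No such constant appears in Theorems~\ref{thm:main} and~\ref{thm:loss}.

\section{Proofs to Theorems}\label{app:proofs}

\subsection{The Rescaled Flow}\label{app:rescale}

Throughout, $s$ and $t$ are linked by $s=t/(1-t)$. Thus $1+s=1/(1-t)$ and $\dif s=(1+s)^2\dif t$. A prime on a function of $s$ denotes its derivative. For $s\ge0$ and $\vc\in\R^d$, define
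\[
E_j=\tfrac12|\vc-s\vy^j|^2,\qquad w_j=\frac{e^{-E_j}}{\sum_ke^{-E_k}},\qquad q_s(\vc)=-\log\Big(\frac1N\sum_je^{-E_j}\Big),
\]
\[
\vm_s(\vc)=\sum_jw_j\vy^j,\qquad \Cov_s(\vc)=\sum_jw_j(\vy^j-\vm_s)(\vy^j-\vm_s)^\top .
\]
Then $\vv_t^*(\vx)=(1+s)\big(\vm_s((1+s)\vx)-\vx\big)$. Consequently $\vc_s=(1+s)\vphi_t^*(\vx)$ solves
\[
\vc_s'=\vm_s(\vc_s),\qquad \vc_0=\vx .
\]
We call the solutions of this ODE \emph{trajectories}, and write $\Phi_{s,\tau}$ for its flow from time $s$ to time $\tau$. Direct computation gives $\tr\Cov_s\le R^2$ and
\begin{gather}
\nabla\vm_s=s\Cov_s,\qquad \nabla\log w_j=s(\vy^j-\vm_s),\qquad \nabla q_s=\vc-s\vm_s,\label{eq:grad}\\
\min_jE_j\le q_s=E_k+\log(Nw_k)\quad\text{for every }k.\label{eq:q}
\end{gather}
When an index $i$ is fixed, we write $\vxi_j=\vy^j-\vy^i$ and $\vg=\vc-s\vy^i$. Then
\begin{equation}\label{eq:ratio}
\log(w_j/w_i)=s\langle\vg,\vxi_j\rangle-\tfrac12s^2|\vxi_j|^2 .
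\end{equation}
Along a trajectory, $\vg_s=\vc_s-s\vy^i$ satisfies $\vg_s'=\sum_jw_j\vxi_j$.

\begin{lemma}[Monotone quantities]\label{lem:basic}
The distance between two trajectories is nondecreasing in $s$. Along every trajectory,
\[
\frac{\dif}{\dif s}q_s(\vc_s)=s\tr\Cov_s(\vc_s),\qquad
\frac{\dif}{\dif s}\frac{q_s(\vc_s)}{s^2}\le-\frac1s\Big|\frac{\vc_s}s-\vm_s(\vc_s)\Big|^2 .
\]
\end{lemma}

\begin{proof}
The first claim holds because $\nabla\vm_s$ is positive semidefinite. Next, $\partial_sq_s=-\langle\vc,\vm_s\rangle+s\sum_jw_j|\vy^j|^2$. Adding $\langle\nabla q_s,\vm_s\rangle$ gives $s\tr\Cov_s$. Finally, average the identity in \eqref{eq:q} with the weights $w_k$. Since $\sum_kw_k\log(Nw_k)\ge0$, we get
\[
2q_s\ge2\sum_kw_kE_k=|\vc-s\vm_s|^2+s^2\tr\Cov_s .
\]
Along a trajectory this reads $sq'-2q\le-|\vc_s-s\vm_s|^2$. Divide by $s^3$.
\end{proof}

We need a quantitative form of the late-time capture used in \cite{wan,baptista,pierret}. Let
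\[
\cT_i=\{(s,\vc)\colon s\ge Q^2,\ |\vc-s\vy^i|<s\Delta/4\}.
\]
On $\cT_i$, formula \eqref{eq:ratio} and $\Delta\ge10/Q$ give $w_j\le e^{-s^2\Delta^2/4}\le e^{-25s}$ for $j\ne i$. Since $N,R\le\sqrt s$, it follows that
\begin{equation}\label{eq:trap}
\max\big\{1-w_i,\ |\vm_s-\vy^i|,\ \|\nabla\vm_s\|\big\}\le e^{-s}\qquad\text{on }\cT_i .
\end{equation}

\begin{lemma}[Terminal coordinates]\label{lem:trap}
The cell $\Omega_i$ is open, and $\vu=\vu(\vx)=\lim_{s\to\infty}\vg_s$ exists for $\vx\in\Omega_i$. For such $\vx$, put
\[
S=Q^2(1+|\vu|),\qquad A_s=q_s(\vc_s)-\tfrac12|\vx|^2=\int_0^s\tau\tr\Cov_\tau(\vc_\tau)\,\dif\tau .
\]
\begin{enumerate}
\item[(a)] For $s\ge S$, we have $(s,\vc_s)\in\cT_i$ and $|\vg_s|\le S/Q^2$.
\item[(b)] $\gamma(\Omega_i)=1/N$. Conditionally on $\vx\in\Omega_i$, the vector $\vu$ has law $\gamma$.
\item[(c)] As $s\to\infty$, $A_s$ increases to $A=\log N+\frac12(|\vu|^2-|\vx|^2)$.
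\item[(d)] For $s\le S$, we have $1+s\le Q^3(1+|\vx|)e^{A_s/16}$.
\end{enumerate}
\end{lemma}

\begin{proof}
In $\cT_i$ we have $|\vg_s'|\le e^{-s}<\Delta/4$. A trajectory that enters $\cT_i$ therefore stays there, the limit $\vu$ exists, and $|\vg_s-\vu|\le1$ from the entrance on. In particular $\vphi_t^*(\vx)=\vc_s/(1+s)\to\vy^i$. Conversely, this convergence forces the trajectory into $\cT_i$. Hence $\Omega_i$ is the set of seeds whose trajectories enter $\cT_i$, and this set is open.

(a) Let $s_0$ be the infimum of the times $s\ge S$ with $(s,\vc_s)\in\cT_i$. By continuity, $|\vg_{s_0}|\le1+|\vu|=S/Q^2<s_0\Delta/4$. The strict inequality forces $s_0=S$ and $(S,\vc_S)\in\cT_i$.

(b) The law of $\vc_s$ is $\frac1N\sum_j\mathcal N(s\vy^j,\mI_d)$. Thus $\P((s,\vc_s)\in\bigcup_j\cT_j)\to1$, and $\gamma(\Omega)=1$. Let $f$ be continuous with compact support. Then $f(\vc_s-s\vy^i)$ tends to $f(\vu)$ on $\Omega_i$ and to $0$ on the other cells. Its expectation tends to $\frac1N\int f\,\dif\gamma$. Dominated convergence gives the claim.

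(c) Take $k=i$ in \eqref{eq:q} and use $w_i\to1$.

(d) Write $q=q_s(\vc_s)$. We claim that $s\le Q^2(2+\sqrt{2q})$. This is clear if $s<Q^2$. If $s\ge Q^2$ and $(s,\vc_s)\notin\cT_i$, then $(s,\vc_s)$ lies in no $\cT_j$. By \eqref{eq:q}, $\sqrt{2q}\ge s\Delta/4\ge s/Q$. If $(s,\vc_s)\in\cT_i$, then $E_i=\min_jE_j\le q$, so $s\le S\le Q^2(2+|\vg_s|)\le Q^2(2+\sqrt{2q})$. This proves the claim. Since $\sqrt{2q}\le|\vx|+\sqrt{2A_s}$, we obtain $1+s\le3Q^2(1+|\vx|)(1+\sqrt{A_s})$. Finally, $1+a\le4e^{a^2/16}$ for all $a\ge0$, and $12\le Q$.
\end{proof}

\subsection{Stability of Generation Paths}\label{app:pathwise}

The variance outside the leading principal direction is
\begin{equation}\label{eq:beta}
\beta_s(\vc)=\tr\Cov_s(\vc)-\|\Cov_s(\vc)\|=\min_{\Lambda}\sum_jw_j\dist(\vy^j,\Lambda)^2 ,
\end{equation}
where the minimum runs over all affine lines $\Lambda$. Fix $\vx\in\Omega_i$, with trajectory $\vc_s$, and define
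\begin{equation}\label{eq:K}
B=\int_0^Ss\,\beta_s(\vc_s)\,\dif s,\qquad H=Q^{13}(1+|\vx|)^4e^{A-B/4},\qquad \varrho=\frac1{QS},\qquad K=Q^4SH .
\end{equation}
These are Borel functions of $\vx$. Since $B\le A$, we have $H\ge Q^{13}$ and $K\ge Q^{19}$.

\begin{lemma}[Perturbations before capture]\label{lem:shadow}
\leavevmode
\begin{enumerate}
\item[(a)] If $s\ge0$ and $|\vc-\vc_s|\le\varrho$, then $|q_s(\vc)-q_s(\vc_s)|\le1$. If also $s\ge S$, then $(s,\vc)\in\cT_i$.
\item[(b)] Let $s_1\le S$. Let $\tilde\vc$ be absolutely continuous on $[0,s_1]$, with $\tilde\vc_0=\vx$ and $\tilde\vc_s'=\vm_s(\tilde\vc_s)+\vf_s$. If
\[
I=H\int_0^{s_1}e^{-A_s/2}(1+s)^{-4}|\vf_s|\,\dif s<\varrho ,
\]
then $|\tilde\vc_s-\vc_s|\le I$ on $[0,s_1]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) It suffices to show that $|\nabla q_s|\le QS$ on the ball of radius $\varrho$ around $\vc_s$. For $s\le S$ we have $|\vg_s|\le|\vg_S|+SR$. By \eqref{eq:grad}, $|\nabla q_s|\le\varrho+S/Q^2+2SR\le QS$. For $s\ge S$ we have $|\vc-s\vy^i|\le2S/Q^2<s\Delta/4$. So $(s,\vc)\in\cT_i$, and \eqref{eq:trap} gives $|\nabla q_s|\le2S/Q^2+se^{-s}\le QS$.

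(b) Let $\bar\vc$ be any trajectory with $|\bar\vc_S-\vc_S|\le\varrho$. By Lemma~\ref{lem:basic}, $|\bar\vc_\tau-\vc_\tau|\le\varrho$ for all $\tau\le S$. By \eqref{eq:grad}, the weights at $\bar\vc_\tau$ and at $\vc_\tau$ differ by a factor of at most $e^{SR\varrho}\le2$. Hence $\beta_\tau(\bar\vc_\tau)\ge\frac12\beta_\tau(\vc_\tau)$ by \eqref{eq:beta}. For $s\le S$, the variational equation, Lemma~\ref{lem:basic} and part (a) give
\begin{align*}
\log\|\nabla\Phi_{s,S}(\bar\vc_s)\|
&\le\int_s^S\tau\|\Cov_\tau(\bar\vc_\tau)\|\,\dif\tau
=q_S(\bar\vc_S)-q_s(\bar\vc_s)-\int_s^S\tau\beta_\tau(\bar\vc_\tau)\,\dif\tau\\
&\le2+A-A_s-\frac12\int_s^S\tau\beta_\tau(\vc_\tau)\,\dif\tau
\le2+A-\frac B4-\frac34A_s .
\end{align*}
The last step uses $A_s\ge\int_0^s\tau\beta_\tau(\vc_\tau)\,\dif\tau$. Lemma~\ref{lem:trap}(d) gives $e^{-A_s/4}\le Q^{12}(1+|\vx|)^4(1+s)^{-4}$. Since $e^2\le Q$, we conclude that
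\begin{equation}\label{eq:jac}
\|\nabla\Phi_{s,S}(\vc)\|\le He^{-A_s/2}(1+s)^{-4}\qquad\text{whenever }|\Phi_{s,S}(\vc)-\vc_S|\le\varrho .
\end{equation}

Now put $\va_s=\Phi_{s,S}(\tilde\vc_s)$. Then $\va_0=\vc_S$ and $\va_s'=\nabla\Phi_{s,S}(\tilde\vc_s)\vf_s$ almost everywhere. As long as $|\va_s-\va_0|\le\varrho$, the bound \eqref{eq:jac} gives $|\va_s-\va_0|\le I<\varrho$. By continuity this holds on all of $[0,s_1]$. Since $\Phi_{s,S}$ does not decrease distances, $|\tilde\vc_s-\vc_s|\le|\va_s-\va_0|\le I$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pathwise}(i)]
Put $\delta=\|\vzeta\|_\infty$ and
\[
\hat\vc_s=(1+s)\vX_t,\qquad \tilde\vc_s=(1+s)(\vX_t-\vzeta_t),\qquad n(s)=|\vX_t-\vphi_t^*(\vx)|=\frac{|\hat\vc_s-\vc_s|}{1+s}.
\]
From \eqref{eq:perturbed} we obtain
\begin{equation}\label{eq:tilde}
\tilde\vc_s'=\vm_s(\hat\vc_s)-\vzeta_t,\qquad n(s)\le\delta+\frac{|\tilde\vc_s-\vc_s|}{1+s}.
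\end{equation}
Any two values of $\vm_s$ are at distance at most $R$. Therefore, for every $\vzeta$,
\begin{equation}\label{eq:crude}
\sup_sn(s)\le R+2\delta .
\end{equation}
If $K\delta\ge Q$, then $R+2\delta\le K\delta/10+2\delta\le K\delta$, which proves \eqref{eq:pathwise}. Assume from now on that $K\delta<Q$, and put $a=Q^2H\delta$. Then $2\delta\le a<\varrho$ and $4a\le K\delta$.

\emph{Before time $S$.} By \eqref{eq:tilde}, $\tilde\vc_s'=\vm_s(\tilde\vc_s)+\vf_s$, where
\[
|\vf_s|\le sR^2(1+s)\delta+\delta\le Q^2(1+s)^2\delta .
\]
Lemma~\ref{lem:shadow}(b) applies with $I\le a$. Hence $|\tilde\vc_s-\vc_s|\le a$ and $n(s)\le2a$ on $[0,S]$.

\emph{After time $S$.} If $s\ge S$ and $n(s)\le4\varrho$, then
\begin{equation}\label{eq:inside}
|\hat\vc_s-s\vy^i|\le4\varrho(1+s)+S/Q^2\le2s/Q^2<s\Delta/4 .
\end{equation}
In particular $(S,\hat\vc_S)\in\cT_i$. Let $s_2\in(S,\infty]$ be the first later time at which $(s,\hat\vc_s)\notin\cT_i$. The time sections of $\cT_i$ are convex. On $[S,s_2)$, \eqref{eq:trap} and \eqref{eq:tilde} therefore give $|\tilde\vc_s'-\vc_s'|\le e^{-s}(1+s)n(s)+\delta$. Integrating, we find
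\[
n(s)\le2\delta+a+\tfrac12\max_{[S,s]}n .
\]
Thus $n\le4a<4\varrho$ on $[S,s_2)$. By continuity and \eqref{eq:inside}, $s_2=\infty$. This proves \eqref{eq:pathwise}.

Finally, $\vm_s(\hat\vc_s)\to\vy^i$ by \eqref{eq:trap}, so $\tilde\vc_s'\to\vy^i-\vzeta_1$. Hence $\vX_t-\vzeta_t=\tilde\vc_s/(1+s)\to\vy^i-\vzeta_1$, that is, $\vX_t\to\vy^i$.
\end{proof}

\subsection{The Sharp Tail Bound}\label{app:tail}

\begin{lemma}[Only two points compete]\label{lem:tube}
For every $\vx\in\Omega_i$ there is $j\ne i$ such that
\[
\dist(\vu,\R\vxi_j)\le(1+|\vx|)\exp\big(C\sqrt{1+B}\big).
\]
\end{lemma}

\begin{proof}
All quantities are evaluated along the trajectory of $\vx$. We have
\begin{equation}\label{eq:u}
\vu=\vx+\sum_{k\ne i}\Big(\int_0^\infty w_k\,\dif s\Big)\vxi_k .
\end{equation}
This settles the case $N=2$. Let $N\ge3$, and write $w_{(3)}$ for the third largest weight.

\emph{Step 1: the third weight is small on average.} Consider the three points with the largest weights. If they are not collinear, the sum of their squared distances to any line is at least a positive constant. Then \eqref{eq:beta} gives $w_{(3)}\le C\beta_s$. If they are collinear, label them so that $\vy^k=\theta\vy^j+(1-\theta)\vy^l$ with $0<\theta<1$. Then
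\[
\theta E_j+(1-\theta)E_l-E_k=\tfrac12s^2|\vy^k-\vy^j|\,|\vy^k-\vy^l|\ge\tfrac12s^2\Delta^2 ,
\]
so $w_{(3)}\le w_j^\theta w_l^{1-\theta}\le e^{-s^2\Delta^2/2}$. For $s\ge S$ we have $w_{(3)}\le e^{-s}$ by \eqref{eq:trap}. Together these bounds give
\begin{equation}\label{eq:third}
\int_0^\infty s\,w_{(3)}\,\dif s\le C(1+B).
\end{equation}

\emph{Step 2: choice of a good time.} Let $\alpha>0$ be small and then $M$ large, both depending only on the data. Put
\[
\lambda=M\sqrt{1+B},\qquad s_0=e^\lambda(1+|\vx|),\qquad \vz_s=\vc_s/s .
\]
We average over $[s_0,e^\lambda s_0]$ with the probability measure $\dif s/(\lambda s)$. Lemma~\ref{lem:basic} gives $0\le q_s\le\frac12(|\vx|^2+s^2R^2)$, and shows that the average of $|\vz_s-\vm_s|^2$ is at most $q_{s_0}/(\lambda s_0^2)\le(1+R^2)/(2\lambda)$. By \eqref{eq:third}, the average of $s^2w_{(3)}$ is at most $C\lambda/M^2$. For large $M$, the average of $|\vz_s-\vm_s|^2/\alpha^2+s^2w_{(3)}/(\alpha\lambda)$ is thus at most $1$. Since $\lambda\le\log s_0$, there is a time $s_1$ such that
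\begin{equation}\label{eq:good}
\max\{Q^2,1/\alpha\}\le s_1\le e^{2\lambda}(1+|\vx|),\qquad |\vz_{s_1}-\vm_{s_1}|\le\alpha,\qquad s_1^2\,w_{(3)}(s_1)\le\alpha\log s_1 .
\end{equation}
It suffices to prove that $\dist(\vu,\R\vxi_j)\le|\vx|+Rs_1+R+1$ for some $j\ne i$.

Let $a$ and $b$ be the indices of the largest and the second largest weight at time $s_1$. If $(s_1,\vc_{s_1})\in\cT_a$, then $a=i$ and $|\vu|\le|\vg_{s_1}|+1\le|\vx|+Rs_1+1$, so we are done. We may therefore assume that $|\vz_{s_1}-\vy^a|\ge\Delta/4$.

\emph{Step 3: no point is closer to the midpoint.} Let $\vo=(\vy^a+\vy^b)/2$ and $\bar\vm_s=(w_a\vy^a+w_b\vy^b)/(w_a+w_b)$. At all times,
\begin{equation}\label{eq:mbar}
|\vm_s-\bar\vm_s|\le R\sum_{k\ne a,b}w_k .
\end{equation}
At time $s_1$ we have $NRw_b\ge|\vm_{s_1}-\vy^a|\ge\Delta/8$. Hence
\[
0\le|\vz_{s_1}-\vy^b|^2-|\vz_{s_1}-\vy^a|^2=\frac2{s_1^2}\log\frac{w_a}{w_b}\le C\alpha .
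\]
By \eqref{eq:good} and \eqref{eq:mbar}, $\vz_{s_1}$ is also within $C\alpha$ of the segment $[\vy^a,\vy^b]$. It follows that $|\vz_{s_1}-\vo|\le C\alpha$. Since $\vy^a$ is a nearest training point to $\vz_{s_1}$, we get $|\vo-\vy^k|\ge|\vo-\vy^a|-C\alpha$ for all $k$. There are finitely many triples $(a,b,k)$. For small $\alpha$ this therefore forces
\begin{equation}\label{eq:gabriel}
|\vo-\vy^k|\ge|\vo-\vy^a|=|\vo-\vy^b|\qquad\text{for all }k.
\end{equation}

\emph{Step 4: no third point returns.} Define the locally Lipschitz function
\[
G(s)=\min_{k\ne a,b}E_k-\min\{E_a,E_b\},\qquad\text{so that}\qquad \sum_{k\ne a,b}w_k\le Ne^{-G}.
\]
For any $k$ and $l$, we have $(E_k-E_l)/s=-\langle\vc_s,\vy^k-\vy^l\rangle+\frac s2(|\vy^k|^2-|\vy^l|^2)$. Hence
\[
\Big(\frac{E_k-E_l}s\Big)'=h_{kl}(\vm_s),\qquad h_{kl}(\vz)=\tfrac12|\vz-\vy^k|^2-\tfrac12|\vz-\vy^l|^2 .
\]
For almost every $s$, we thus have $(G/s)'=h_{kl}(\vm_s)$, where $k\notin\{a,b\}$ and $l\in\{a,b\}$ attain the two minima. The function $h_{kl}$ is affine and $R$-Lipschitz. It is nonnegative at $\vy^l$ and, by \eqref{eq:gabriel}, at $\vo$. Since $w_l=\max\{w_a,w_b\}$, the point $\bar\vm_s$ lies on $[\vo,\vy^l]$. So $h_{kl}(\bar\vm_s)\ge0$, and \eqref{eq:mbar} gives $(G/s)'\ge-NR^2e^{-G}$. For $\Psi=s^2e^{-G}$, this reads
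\[
s(\log\Psi)'\le2-G+NR^2\Psi .
\]
At time $s_1$ we have $w_a\ge1/N$, so $\Psi(s_1)\le N\alpha\log s_1$ by \eqref{eq:good}. Suppose that $s\ge s_1$ and $\Psi(s)\le2N\alpha\log s_1$. For small $\alpha$ we then have $G=2\log s-\log\Psi\ge\log s_1$ and $NR^2\Psi\le\frac12\log s_1$. Hence $s(\log\Psi)'\le2-\frac12\log s_1<0$, because $s_1\ge400$. It follows that $\Psi\le N\alpha\log s_1$ on $[s_1,\infty)$, and
\[
\sum_{k\ne a,b}\int_{s_1}^\infty w_k\,\dif s\le\frac{N^2\alpha\log s_1}{s_1}\le1 .
\]
Since $w_i\to1$, we must have $i\in\{a,b\}$. Let $j$ be the other index. Then \eqref{eq:u} gives $\dist(\vu,\R\vxi_j)\le|\vx|+R(s_1+1)$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pathwise}(ii)]
Let $F(r)=(1+r)e^{r^2/2}$. A standard normal variable $a$ satisfies $\P(|a|\ge r)\le\min\{1,1/r\}e^{-r^2/2}\le2/F(r)$. Hence $\P(F(|a|)\ge\tau)\le2/\tau$ for all $\tau>0$.

Let $\vn$ be a unit vector, and write a standard Gaussian vector as $\vu=a\vn+\vu^\perp$ with $\vu^\perp\perp\vn$. If $|\vu^\perp|\le r$, then $F(|\vu|)\le(1+r)e^{|\vu^\perp|^2/2}F(|a|)$. Conditioning on $\vu^\perp$ gives
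\begin{equation}\label{eq:tubemeasure}
\P\big(|\vu^\perp|\le r,\ F(|\vu|)\ge\tau\big)\le\frac{2(1+r)}\tau\,\E\big[e^{|\vu^\perp|^2/2}\mathbf 1_{\{|\vu^\perp|\le r\}}\big]\le\frac{C(1+r)^d}\tau .
\end{equation}

Put $Z=(|\vx|^2+B)/4$. By \eqref{eq:K} and Lemma~\ref{lem:trap}(c),
\[
K=Q^{19}N\,F(|\vu|)\,(1+|\vx|)^4e^{-|\vx|^2/2-B/4}\le C\,F(|\vu|)\,e^{-Z}.
\]
Suppose that $\vx\in\Omega_i$, $K>T$ and $n-1\le Z<n$ for an integer $n\ge1$. Then $F(|\vu|)\ge cTe^n$. By Lemma~\ref{lem:tube}, $\vu$ lies within $e^{C\sqrt n}$ of one of the lines $\R\vxi_j$. Lemma~\ref{lem:trap}(b) and \eqref{eq:tubemeasure} now yield
\[
\gamma(K>T)\le\frac CT\sum_{n\ge1}\big(1+e^{C\sqrt n}\big)^de^{-n}\le\frac CT .\qedhere
\]
\end{proof}

\subsection{The Explicit Tail Bound}\label{app:explicit}

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
Condition on $\vx\in\Omega_i$, so that $\vu\sim\gamma$. With $\vh=\vu-\vx=\int_0^\infty\sum_jw_j\vxi_j\,\dif s$, Lemma~\ref{lem:trap}(c) reads
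\begin{equation}\label{eq:Ah}
A=\log N+\langle\vu,\vh\rangle-\tfrac12|\vh|^2 .
\end{equation}
We write $\vh$ as the mean of a random vector with small variance and values in a fixed finite set. Fix $\delta\in(0,1]$ and put
\[
\omega=\sqrt{2\log(N/\delta)}\ge1,\qquad n=\lceil\log_2(8R/\Delta)\rceil,\qquad s_k=2^k\omega/R,\qquad M=1+\lceil4/\eta\rceil .
\]

\emph{Step 1: late times.} With probability at least $1-\delta$, we have $\langle\vu,\vxi_j\rangle\le\omega|\vxi_j|$ for all $j$. We work on this event. Let $s_*$ be the smallest time $s\ge8\omega/\Delta$ such that $|\vg_\tau-\vu|\le1$ for all $\tau\ge s$. For $\tau\ge s_*$ we have $\langle\vg_\tau,\vxi_j\rangle\le2\omega|\vxi_j|\le\tau|\vxi_j|^2/4$. By \eqref{eq:ratio}, $w_j/w_i\le e^{-\tau^2|\vxi_j|^2/4}$. Therefore
\begin{equation}\label{eq:latesum}
\sum_j\int_{s_*}^\infty w_j|\vxi_j|\,\dif\tau\le N\int_{8\omega}^\infty e^{-a^2/4}\,\dif a\le\frac14,\qquad\text{and}\qquad w_i\ge\frac12\ \text{ on }[s_*,\infty).
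\end{equation}
In particular $|\vg_{s_*}-\vu|\le1/4$. By minimality, $s_*=8\omega/\Delta\le s_n$.

\emph{Step 2: intermediate times.} Let $V_s=\sum_jw_j|\vxi_j|^2$. By \eqref{eq:ratio}, along the trajectory,
\[
sE_i'=\sum_jw_j\,s\langle\vg_s,\vxi_j\rangle=\sum_jw_j\log\frac{w_j}{w_i}+\frac{s^2V_s}2\ge-\log N+\frac{s^2V_s}2 .
\]
By \eqref{eq:q} and \eqref{eq:latesum}, $E_i(s_n)-E_i(s_0)\le A+\log2$. Divide the last display by $s$ and integrate to obtain
\begin{equation}\label{eq:V}
\int_{s_0}^{s_n}sV_s\,\dif s\le2A+2+2n\log N .
\end{equation}

\emph{Step 3: sampling.} Keep $\vx$ fixed, and write $\E'$ for the expectation over auxiliary randomness. Let $J_0=[0,s_0]$, and $J_k=[s_{k-1},s_k]$ for $1\le k\le n$. For $0\le k\le n$, let $\vZ_k$ equal $|J_k|\vxi_j$ with probability $|J_k|^{-1}\int_{J_k}w_j\,\dif s$. Let $\vZ_{n+1}$ equal $\vxi_j/|\vxi_j|$ with probability $\int_{s_n}^\infty w_j|\vxi_j|\,\dif s$ for $j\ne i$, and $\vzero$ otherwise. This is well defined by \eqref{eq:latesum}. Then $\sum_k\E'\vZ_k=\vh$. Since $|J_k|\le s$ on $J_k$ for $k\ge1$, we also have
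\[
\E'|\vZ_0|^2\le\omega^2,\qquad \E'|\vZ_k|^2\le\int_{J_k}sV_s\,\dif s\quad(1\le k\le n),\qquad \E'|\vZ_{n+1}|^2\le1 .
\]
Draw $M$ copies of each $\vZ_k$, all independent. Let $\hat\vh$ be the sum of all these vectors, divided by $M$. Then $\E'\hat\vh=\vh$, and \eqref{eq:V} gives
\[
\E'|\hat\vh-\vh|^2\le\frac{\omega^2+2A+3+2n\log N}M .
\]
The vector $\hat\vh$ takes values in a set $\mathcal H$ that does not depend on $\vx$ and has at most $N^{M(n+2)}$ elements. By \eqref{eq:Ah},
\[
A-\log N=\E'\big[\langle\vu,\hat\vh\rangle-\tfrac12|\hat\vh|^2\big]+\tfrac12\E'|\hat\vh-\vh|^2
\le\max_{\vz\in\mathcal H}\big(\langle\vu,\vz\rangle-\tfrac12|\vz|^2\big)+\frac{\omega^2+2A+3+2n\log N}{2M}.
\]

\emph{Step 4: union bound.} For each fixed $\vz$, the variable $\exp(\langle\vu,\vz\rangle-|\vz|^2/2)$ has mean $1$ under $\vu\sim\gamma$. The maximum above is therefore at most $\log(|\mathcal H|/\delta)$ with probability at least $1-\delta$. Moving the term $A/M$ to the left, we find that, with probability at least $1-2\delta$,
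\[
A\le\frac{M+1}{M-1}\log\frac1\delta+CMn\log N\le\Big(1+\frac\eta2\Big)\log\frac1\delta+\frac C\eta\log\frac{2R}\Delta\,\log N .
\]
Here and in the rest of this proof, $C$ is absolute. With probability at least $1-\delta$ we also have $|\vu|\le\sqrt d+\sqrt{2\log(1/\delta)}$. Moreover $|\vx|^2\le|\vu|^2+2\log N$, because $A\ge0$. Using $\log(1/\delta)\le(5/\eta)\delta^{-\eta/5}$, we get $(1+|\vu|)(1+|\vx|)^4\le C(dN/\eta)^{5/2}\delta^{-\eta/2}$. Thus, with probability at least $1-3\delta$,
\[
K\le Q^{19}(1+|\vu|)(1+|\vx|)^4e^A\le\Gamma_\eta\,(3\delta)^{-1-\eta},
\]
provided that $C_0$ is large enough. This holds for every $i$. For $T\ge\Gamma_\eta$, take $3\delta=(\Gamma_\eta/T)^{1/(1+\eta)}$. For smaller $T$ the claim is trivial.
\end{proof}

\subsection{Geometry of the Cell Boundaries}\label{app:boundary}

\begin{lemma}[A small shift changes the cell]\label{lem:shift}
There are a unit vector $\vn$ and a ball $U$ such that, for all small $r>0$, the set
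\[
\cD_r=\{\vx\in U\colon \vx\text{ and }\vx+r\vn\text{ lie in different cells}\}
\]
has Lebesgue measure at least $cr$. Moreover $\cD_r\subset\Sigma^r$.
\end{lemma}

\begin{proof}
Choose balls of radius $2r_0$ in $\Omega_1$ and $\Omega_2$, with centers $\vx_1$ and $\vx_2$. Let $U$ be a ball containing both, and let $\vn=(\vx_2-\vx_1)/|\vx_2-\vx_1|$. For $r\le r_0$, consider the slab
\[
P=\{\vx_1+a\vn+\vz\colon 0\le a<r,\ \vz\perp\vn,\ |\vz|<r_0\}.
\]
For almost every $\vx\in P$, none of the points $\vx+kr\vn$ with $0\le k\le\lfloor|\vx_2-\vx_1|/r\rfloor$ lies in the null set $\Sigma$. The first of them is in $\Omega_1$ and the last is in $\Omega_2$. So one of them lies in $\cD_r$. The translates $P+kr\vn$ are disjoint, and hence the measure of $\cD_r$ is at least that of $P$, which is $cr$. The cells are disjoint and open, so a segment joining two of them meets $\Sigma$. This gives $\cD_r\subset\Sigma^r$.
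\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:boundary} and of the converse in Theorem~\ref{thm:pathwise}]
The lower bound on $\gamma(\Sigma^r)$ follows from Lemma~\ref{lem:shift}. For $\vx\in\Omega$ and $\vz\in\R^d$, the path $\vX_t=\vphi_t^*(\vz)+(1-2t)_+(\vx-\vz)$ solves \eqref{eq:perturbed} with
\[
\vzeta_t=\big((1-2t)_+-1\big)(\vx-\vz)+\int_0^t\big(\vv_\tau^*(\vphi_\tau^*(\vz))-\vv_\tau^*(\vX_\tau)\big)\dif\tau .
\]
The integrand vanishes for $\tau\ge1/2$, so $\|\vzeta\|_\infty\le C|\vx-\vz|$. If $\vz\in\Sigma$, then $\vX_t$ does not converge to $\vphi_1^*(\vx)$. Theorem~\ref{thm:pathwise}(i) then gives $CK(\vx)|\vx-\vz|>1$. Hence $\gamma(\Sigma^r)\le\gamma(K>1/(Cr))\le C'r$.

If instead $\vx\in\cD_r$ and $\vz=\vx+r\vn$, then $\sup_t|\vX_t-\vphi_t^*(\vx)|\ge\Delta$. Any function $K$ satisfying \eqref{eq:pathwise} is thus at least $\Delta/(Cr)$ on $\cD_r$. Since $\gamma(\cD_r)\ge cr$, the converse follows.
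\end{proof}

\subsection{Generalization up to the Terminal Time}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We treat both versions together. By Theorems~\ref{thm:pathwise} and~\ref{thm:explicit}, the bound $\gamma(K>T)\le(\Gamma_\eta/T)^{1/(1+\eta)}$ holds for all $\eta\in[0,1]$, if $\Gamma_0$ denotes the constant in Theorem~\ref{thm:pathwise}(ii).

On $[0,1-\varepsilon)$, the process $\vX$ solves \eqref{eq:perturbed} with $\vzeta_t=\int_0^{t\wedge(1-\varepsilon)}\ve_\tau\,\dif\tau+\sigma\vW_t$. We have $\|\vzeta\|_\infty\le a+\sigma\|\vW\|_\infty$, where $a=\int_0^{1-\varepsilon}|\ve_t|\,\dif t$ satisfies $\E a^2\le\cE_\varepsilon$. Doob's inequality gives $\E\|\vW\|_\infty^2\le4d$. For every $T>0$,
\[
\E\min\{1,Ka\}^2\le\gamma(K>T)+T^2\cE_\varepsilon .
\]
Optimizing over $T$ bounds this by $2(\Gamma_\eta^2\cE_\varepsilon)^{1/(3+2\eta)}$. For a fixed $r>0$,
\[
\E\min\{1,Kr\}^2=\int_0^1\gamma\big(K>\sqrt\tau/r\big)\,\dif\tau\le2(\Gamma_\eta r)^{1/(1+\eta)} .
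\]
Since $\vW$ is independent of $\vx$, we may take $r=\sigma\|\vW\|_\infty$ and then apply Jensen's inequality. It follows that $\Xi=\min\{1,K\|\vzeta\|_\infty\}$ satisfies $\E\,\Xi^2\le8P_\eta$. For $\eta=0$ this is at most $C(\cE_\varepsilon^{1/3}+\sigma)$.

By Theorem~\ref{thm:pathwise}(i), the left-hand side of \eqref{eq:main2} is at most $\P(K\|\vzeta\|_\infty>1)\le\E\,\Xi^2$. By \eqref{eq:pathwise} and \eqref{eq:crude},
\[
\sup_{t<1-\varepsilon}|\vX_t-\vphi_t^*(\vx)|\le(1+R)\,\Xi+2\|\vzeta\|_\infty .
\]
Square this and use $\E\|\vzeta\|_\infty^2\le2\cE_\varepsilon+8d\sigma^2$ to obtain the remaining claims.
\end{proof}

\subsection{Bounds in Terms of the Training Loss}\label{app:loss}

\begin{proof}[Proof of Theorem~\ref{thm:loss}]
Put $\hat\vc_s=(1+s)\hat\vphi_t(\vx)$ and $\ve_t=(\hat\vv_t-\vv_t^*)(\hat\vphi_t(\vx))$. Then $\hat\vc_s'=\vm_s(\hat\vc_s)+\vf_s$ with $\vf_s=\ve_t/(1+s)$. Note that $|\vf_s|\,\dif s=(1+s)|\ve_t|\,\dif t$.

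\emph{Step 1: change of variables.} Under the dilation by $1+s$, the measure $p_t$ has density $(2\pi)^{-d/2}e^{-q_s}$. The map $\vx\mapsto\hat\vc_s$ is injective and locally Lipschitz. By \eqref{eq:compression}, its Jacobian determinant is at least $e^{-\kappa}$. The area formula therefore gives
\[
\E\,\Theta^2\le e^\kappa\cL_\varepsilon=\ell,\qquad\text{where}\qquad
\Theta(\vx)^2=\int_0^{1-\varepsilon}|\ve_t|^2\exp\big(\tfrac12|\vx|^2-q_s(\hat\vc_s)\big)\dif t .
\]

\emph{Step 2: a bound for each seed.} Let $\vx\in\Omega_i$, and put $\tilde K=8QS\,e^{A/2}\varepsilon^{-1/2}$. Suppose that $\max\{K,\tilde K\}\Theta\le1$. Let $s_1\le(1-\varepsilon)/\varepsilon$ be maximal such that $|\hat\vc_s-\vc_s|\le\varrho$ on $[0,s_1]$, and let $t_1$ be the corresponding value of $t$. Lemma~\ref{lem:shadow}(a) gives
\begin{equation}\label{eq:theta}
\int_0^{t_1}e^{-A_s}|\ve_t|^2\,\dif t\le4\Theta^2 .
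\end{equation}
By the Cauchy--Schwarz inequality, Lemma~\ref{lem:shadow}(b) applies on $[0,s_1\wedge S]$ with $I\le2H\Theta<\varrho$. Thus $|\hat\vc_s-\vc_s|\le2H\Theta$ on that interval.

On $[S,s_1]$, both paths lie in $\cT_i$, where $\|\nabla\vm_s\|\le e^{-s}$. Also, by \eqref{eq:theta} and $A_s\le A$,
\[
\int_0^{s_1}|\vf_s|\,\dif s\le\Big(\int_0^{t_1}|\ve_t|^2\dif t\Big)^{1/2}s_1^{1/2}\le2e^{A/2}\varepsilon^{-1/2}\Theta .
\]
Apply Gr\"onwall's inequality on $[S,s_1]$ and recall that $H=K\varrho/Q^3$. We obtain, on all of $[0,s_1]$,
\[
|\hat\vc_s-\vc_s|\le4H\Theta+4e^{A/2}\varepsilon^{-1/2}\Theta\le\tfrac34\,\varrho\max\{K,\tilde K\}\Theta<\varrho .
\]
By maximality, $s_1=(1-\varepsilon)/\varepsilon$. Consequently, for every $\vx\in\Omega$,
\[
\min\Big\{1,\sup_{t\le1-\varepsilon}|\hat\vphi_t(\vx)-\vphi_t^*(\vx)|^2\Big\}\le\min\{1,K\Theta\}^2+\min\{1,\tilde K\Theta\}^2 ,
\]
since the right-hand side is at least $1$ when $\max\{K,\tilde K\}\Theta>1$.

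\emph{Step 3: averaging.} The first term has mean at most $\inf_T(C/T+T^2\ell)\le C\ell^{1/3}$. By Lemma~\ref{lem:trap}(b) and (c),
\[
\E\big[(\sqrt\varepsilon\,\tilde K)^{8/5}\big]\le C\,\E\big[(1+|\vu|)^{8/5}e^{2|\vu|^2/5}\big]\le C .
\]
The second term thus has mean at most $\inf_T(CT^{-8/5}+T^2\ell/\varepsilon)\le C(\ell/\varepsilon)^{4/9}$.
\end{proof}

\subsection{Optimality of the Rates}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\mathcal F_\varepsilon=\{\vx\in\Omega\colon|\vphi^*_{1-\varepsilon}(\vx)-\vphi_1^*(\vx)|>\Delta/4\}$. Suppose that $\vx\in\Omega_i$ and $S\le s=(1-\varepsilon)/\varepsilon$. By Lemma~\ref{lem:trap}(a),
\[
|\vphi_{1-\varepsilon}^*(\vx)-\vy^i|=\varepsilon|\vg_s-\vy^i|\le Q^{-2}+\varepsilon|\vy^i| ,
\]
which is at most $\Delta/4$ for small $\varepsilon$. Since $\vu$ is Gaussian, we conclude that
\begin{equation}\label{eq:late}
\gamma(\mathcal F_\varepsilon)\le Ce^{-c/\varepsilon^2}\qquad\text{for all }\varepsilon\in(0,1).
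\end{equation}
In particular, $\gamma(\mathcal F_\varepsilon)\le Cr^2$ if $\varepsilon\le c'/\sqrt{\log(1/r)}$ for a small constant $c'$. Below we assume this and $\varepsilon\le1/2$. We take $\vn$ and $\cD_r$ from Lemma~\ref{lem:shift}, and use that $\gamma$ is comparable to Lebesgue measure on bounded sets.

(i) Choose a smooth $\chi\colon\R^d\to[0,1]$ that equals $1$ on $\cD_r$, vanishes outside $\Sigma^{5r}$, and satisfies $|\nabla\chi|\le1/(2r)$. Such a function is obtained by mollifying $\min\{1,(3r-\dist(\cdot,\cD_r))_+/(2r)\}$ at radius $r$. Fix a smooth $\theta\colon[0,1]\to[0,1]$ with $\theta(0)=0$ and $\theta=1$ on $[1/2,1]$. Define
\[
\vpsi_t(\vx)=\vx+r\,\theta(t)\chi(\vx)\vn,\qquad \hat\vphi_t=\vphi_t^*\circ\vpsi_t,\qquad \hat\vv_t=(\partial_t\hat\vphi_t)\circ\hat\vphi_t^{-1}.
\]
The matrix $\nabla\vpsi_t-\mI_d$ has rank at most one and norm at most $1/2$. So $\vpsi_t$ is a diffeomorphism with $\det\nabla\vpsi_t\ge1/2$, and $\hat\vv$ is a smooth field with flow $\hat\vphi_t$. Since $\vm_s$ has nonnegative divergence, $\det\nabla\vphi_t^*\ge(1-t)^d$. This gives \eqref{eq:compression} with $\kappa=\log2$. By the chain rule,
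\[
(\hat\vv_t-\vv_t^*)\big(\vphi_t^*(\vpsi_t(\vx))\big)=r\,\dot\theta(t)\chi(\vx)\,\nabla\vphi_t^*(\vpsi_t(\vx))\,\vn .
\]
This vector vanishes for $t\ge1/2$, and hence has norm at most $Cr$. It also vanishes unless both $\vx$ and $\vpsi_t(\vx)$ lie in $\Sigma^{6r}$. Since $p_t$ is the image of $\gamma$ under $\vphi_t^*$, Corollary~\ref{cor:boundary} gives
\[
\max\{\cE_0,\cL_0\}\le Cr^2\gamma(\Sigma^{6r})\le Cr^3 .
\]
Choose $r$ so that the right-hand side equals $\ell$. For $\vx\in\cD_r$ we have $\hat\vphi_{1-\varepsilon}(\vx)=\vphi^*_{1-\varepsilon}(\vx+r\vn)$. If neither $\vx$ nor $\vx+r\vn$ lies in $\mathcal F_\varepsilon$, this point is at distance at least $\Delta/2$ from $\vphi^*_{1-\varepsilon}(\vx)$. Such seeds have probability at least $cr-Cr^2\ge c'\ell^{1/3}$.

(ii) Let $\vX$ start from a fixed point $\vx$. On $[0,1/2]$, the process $\tilde\vX_t=\vX_t+(1-2t)r\vn$ starts from $\vx+r\vn$. It solves the same stochastic equation with an additional adapted drift of norm at most $Cr$, and $\tilde\vX_{1/2}=\vX_{1/2}$. By Girsanov's theorem and Pinsker's inequality, the laws at time $1/2$ of the solutions started from $\vx$ and from $\vx+r\vn$ are within $Cr/\sigma$ in total variation. Choose $r=c\sigma$ so that this is at most $1/2$. By the Markov property, the same bound holds at time $1-\varepsilon$.

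For $\vx\in\Omega$, let $\pi(\vx)$ be the probability that $|\vX_{1-\varepsilon}-\vphi_1^*(\vx)|\ge\Delta/2$ when $\vX_0=\vx$. The open balls of radius $\Delta/2$ around distinct training points are disjoint. Hence $\pi(\vx)+\pi(\vx+r\vn)\ge1/2$ on $\cD_r$, and Lemma~\ref{lem:shift} gives $\int\pi\,\dif\gamma\ge cr$. Therefore
\[
\P\big(|\vX_{1-\varepsilon}-\vphi^*_{1-\varepsilon}(\vx)|\ge\Delta/4\big)\ge\int\pi\,\dif\gamma-\gamma(\mathcal F_\varepsilon)\ge cr-Cr^2\ge c'\sigma .\qedhere
\]
\end{proof}

\end{document}
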